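# A white noise reduction for inference on the marginal density of mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary $\alpha$- or $\beta$-mixing process, observed in discrete or continuous time, whose marginal density is bounded away from zero and infinity. The mixing coefficients decrease geometrically or like $t^{-1-\theta}$, $\theta>0$. The model is any set of densities lying within $o(n^{-1/2})$ of histograms on $N$ regular cells, and the loss is any bounded function. We prove that the minimax risk over the mixing class equals that of a Gaussian white noise model whose variance is the worst rearrangement of one explicit function, up to a constant factor in the sample size and a vanishing additive term. This holds for $N=o(n^\kappa/\ln^6n)$, with $\kappa=1$ in the geometrical case and $\kappa=\theta/(\theta+2)$ in the arithmetical case. Neither exponent can be increased. The main tool is a randomization that makes a sample mean of unknown law Gaussian in total variation, in dimension almost as large as the sample size. As an application we find the minimax rates, in probability, for irregular histograms with at most $\sqrt N$ pieces.

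**Mathematics Subject Classification.** 62B15, 62G07, 62M99.

*Keywords and phrases:* mixing processes, comparison of experiments, minimax risk, Gaussian white noise, continuous time, discrete time.

## 1. Introduction

Let $(X_t)$ be a strictly stationary process with marginal density $f$, observed at times $1,\dots,n$ or on the whole of $[0,n]$. Suppose that all we know about its dependence is a bound on its mixing coefficients. We ask how much is lost, compared with independent observations, in inference on $f$.

In discrete time this has mostly been studied one procedure at a time. Under $\beta$-mixing, Viennet [22] and Tribouley and Viennet [20] recovered the classical rates for kernel, projection and wavelet estimators. Comte and Merlevède [7] extended the model selection method of Birgé and Massart [2], and Lerasle [16] and Asin and Johannes [1] obtained data driven penalties. Further upper bounds are due to Dedecker and Merlevède [11], Lecestre [15], and Deb and Mukherjee [9].

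The results of [7] leave three questions open.

- Is strong mixing statistically worse than absolute regularity? Under $\alpha$-mixing, [7] treats only regular collections of models, and either assumes smooth joint densities or loses a logarithm. A gap between the two conditions also remains in the recent empirical process bounds of [10].
- Are the losses found for irregular collections real? Under geometrical $\beta$-mixing the penalty of [7] contains $\ln^2n$ in place of $\ln n$.
- Does continuous observation ever help? It does under the local condition of Castellana and Leadbetter [6]. It is observed in [7, Sect. 3.1.2] that it does not improve the rate over Besov balls under mixing alone, because a process may hold its values.

For independent data, Nussbaum [19] (see also [4]) showed that all decision problems on a smooth positive density can be transferred at once to Gaussian white noise. Similar theorems exist for specific dependent models, such as autoregressions [14] and diffusions [8]. They use the likelihood of the model. A mixing class has no tractable likelihood, and we know of no such theorem for it.

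We prove one here, for geometrical and summable arithmetical rates, up to a constant factor in the sample size. It applies to bounded losses and to densities that are bounded above and below and resolved by not too many cells. In this setting, dependence acts only by raising the noise level on small sets, according to a profile determined by the mixing rate. It follows that $\alpha$- and $\beta$-mixing are equally hard, that continuous observation brings no gain, and that processes holding independent values are least favourable. We also show that the factor $\ln^2n$ cannot be avoided for irregular histograms.

Two difficulties arise. Strong mixing admits no dimension-free coupling with independent variables [12]. Moreover, even for independent vectors of norm $\sqrt N$, central limit theorems in strong metrics such as [23] require $N\ll\sqrt n$, whereas we need $N$ close to $n$. A single randomization overcomes both.

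Section 2 gives the framework and the idea of the proof. Section 3 contains the main results and Section 4 the application to irregular histograms. Section 5 discusses unknown mixing rates. The proofs are in Section 6.

## 2. The framework

We write $\|\cdot\|$ for the norm of $\mathbb L_2([0,1))$, $|\cdot|$ for a Euclidean or Hilbert norm, and $\preceq$ for the order on symmetric matrices. The density of $\mathcal N(0,s)$ is $\varphi_s$. Unnumbered constants $c,C$ may change from line to line.

### 2.1. Mixing assumptions

Let $\alpha_t\le\beta_t$ be the usual strong mixing and absolute regularity coefficients between $\sigma(X_s,s\le0)$ and $\sigma(X_s,s\ge t)$. For $\gamma=\alpha$ or $\beta$ we assume $\gamma_t\le b(t)$ for $t\ge1$. We use the two rates of [7], with $\theta>0$, and attach to each a nonincreasing *profile* $w\ge1$ on $(0,1]$ and an exponent $\kappa$:

$$
\begin{array}{llll}
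\text{[AR]} & b(t)=(1+t)^{-(1+\theta)}, & w(u)=u^{-1/(1+\theta)}, & \kappa=\theta/(\theta+2);\\[2pt]
\text{[GEO]} & b(t)=e^{-\theta t}, & w(u)=1+\ln(1/u), & \kappa=1.
\end{array}
$$

Let $\mathcal P^{\gamma,d}(f)$ be the set of laws of strictly stationary sequences with marginal density $f$ that satisfy this bound. Let $\mathcal P^{\gamma,c}(f)$ be the corresponding set for measurable continuous time processes.

### 2.2. Models and risks

Divide $[0,1)$ into $N=N_n$ equal cells $I_1,\dots,I_N$. Let $f_N$ be the projection of $f$ on the functions that are constant on each cell, and put $p_k=\int_{I_k}f$. A model is any set $\mathcal F_n$ of densities on $[0,1)$ such that:

**[F1]** $1/L\le f\le L$ for all $f\in\mathcal F_n$, with $L$ fixed;

**[F2]** $\sup_{f\in\mathcal F_n}n\|f-f_N\|^2\to0$;

**[F3]** $N=o(n^\kappa/\ln^6n)$.

A decision problem consists of a measurable action space $\mathcal A$ and a loss $\ell:\mathcal F_n\times\mathcal A\to[0,1]$, measurable in the action. Both may depend on $n$. The minimax risk in discrete time is

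$$
R_n^{\gamma,d}=\inf_{\hat d}\ \sup_{f\in\mathcal F_n}\ \sup_{P\in\mathcal P^{\gamma,d}(f)}\mathbb E_P\,\ell(f,\hat d),
$$

where $\hat d$ ranges over randomized rules based on $X_1,\dots,X_n$. We define $R_n^{\gamma,c}$ in the same way from $(X_t)_{0\le t\le n}$.

A continuous time process can be sampled at the integers, and $\alpha_t\le\beta_t$. Hence the smallest of the four risks is $R_n^{\beta,c}$ and the largest is $R_n^{\alpha,d}$.

### 2.3. The Gaussian models

For a permutation $\sigma$ of $\{1,\dots,N\}$, let $w_\sigma$ equal $w(\sigma(k)/N)$ on $I_k$, and let $W_\sigma$ be the diagonal matrix with these entries. Consider the observation

$$
dY(x)=f(x)\,dx+\sqrt{w_\sigma(x)/m}\;dB(x),\qquad x\in[0,1),\tag{2.1}
$$

where $B$ is a Brownian motion and $\sigma$ is known. Let $G_\sigma(m)$ be the minimax risk over $\mathcal F_n$ in (2.1), for the same loss.

The vector $y=(\sqrt N\int_{I_k}dY)_k$ has law $\mathcal N(a(f),W_\sigma/m)$, where $a(f)=(\sqrt Np_k)_k$.

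### 2.4. Sketch of proof

Adding a random vector $v$ to a Gaussian vector gives a law that depends on all the moments of $v$. We construct scalar multipliers $(\xi,\zeta)$, with $\mathbb E\zeta\le2$, such that for every small $v$

$$
\mathbb E\,\mathcal N(\xi v,\ \Sigma-\zeta vv^\top)\ \approx\ (1-v\cdot\nabla)\,\mathcal N(0,\Sigma).\tag{2.2}
$$

The error is smaller than any power of $|v|$. The right-hand side is *affine* in $v$, so when $v$ is random only its mean matters.

We apply (2.2) to successive blocks of observations. Since $\mathbb E\zeta\le2$, the Gaussian variance consumed is comparable to the variance of the data. Since each step is affine, the effect of dependence is a covariance between two vectors, which strong mixing controls in any dimension. A minimax argument then bounds the covariance of the data by some $CW_\sigma$.

In the other direction, we use (2.1) to simulate a $\beta$-mixing process that holds its values in $I_k$ for a time of order $w(\sigma(k)/N)$.

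## 3. Results for arbitrary models

### 3.1. General result

**Theorem 3.1.** *Assume* [AR] *or* [GEO], *and* [F1]–[F3]. *There are positive constants $c_0,C_0$, depending only on $L$ and the mixing rate, and a sequence $\varepsilon_n\to0$ that does not depend on the decision problem, such that*

$$
\max_\sigma G_\sigma(C_0n)-\varepsilon_n\ \le\ R_n^{\beta,c}\ \le\ R_n^{\alpha,d}\ \le\ \max_\sigma G_\sigma(c_0n)+\varepsilon_n.\tag{3.1}
$$

*The first inequality remains true if the class is restricted to the piecewise constant processes of Section 6.4.*

**Remark 3.1.** No convexity, entropy or other structure is required of the model. The theorem covers tests, confidence sets, nonlinear functionals, and estimation in probability in any metric. It also covers adaptation, through losses such as $\mathbf 1\{\|\hat f-f\|\ge r_n(f)\}$.

**Remark 3.2.** Every set of histograms on the $N$ cells satisfies [F2]. For a Hölder ball of index $s\le1$, take $N=\lfloor n^\kappa/\ln^7n\rfloor$. Then [F2] holds if $s>1/2$ under [GEO], which is Nussbaum's condition for independent data. It holds if $s>1/2+1/\theta$ under [AR].

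### 3.2. About the number of cells

Condition [F3] is optimal up to its logarithmic factor.

**Proposition 3.1.** *In each of the following cases there is a decision problem on a set of histograms satisfying* [F1] *with $L=2$ that has the stated property.*

(a) *Under* [AR], *if $N/n^\kappa\to\infty$ and $N=o(n)$, then $\liminf R_n^{\beta,c}\ge1/2$, while $\max_\sigma G_\sigma(cn)\to0$ for every $c>0$.*

(b) *Under either rate, if $N$ is even and $N/(n\ln n)\to\infty$, then $R_n^{\alpha,d}\le1/4$, while $\liminf\max_\sigma G_\sigma(Cn)\ge1/2$ for every $C>0$.*

Part (b) is a phenomenon already present for independent data; compare [5]. Part (a) is due to dependence: an arithmetically mixing process can keep a noticeable part of its marginal mass out of sight.

### 3.3. Making a sample mean Gaussian

Let $(U_t)$ be a strictly stationary sequence in $\mathbb R^N$ with $|U_t|^2\le N$, mean $a$, and strong mixing coefficients $\alpha_t$. For an integer $1\le q\le n/4$ put $K=\lfloor n/(4q)\rfloor$ and $m=qK\ge n/8$. Define

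$$
V_i=\frac1q\sum_{t=(2i-2)q+1}^{(2i-1)q}U_t\quad(1\le i\le2K),\qquad \Gamma=q\operatorname{Cov}(V_1).
$$

From the first half $\mathbf V=(V_1,\dots,V_K)$ compute

$$
\hat a=\frac1K\sum_{i\le K}V_i,\qquad \hat\Gamma=\frac qK\sum_{i\le K}(V_i-\hat a)(V_i-\hat a)^\top.
$$

**Theorem 3.2.** *There are universal constants $c,C>0$ such that the following holds with $\Delta=q^2N/n$ and*

$$
\eta=C\left(\sqrt{nN}\,\alpha_q+\Delta+n\exp(-c\Delta^{-1/4})\right).
$$

(i) *With probability at least $1-\eta$, we have $\frac14(\Gamma+I)\preceq\hat\Gamma+I\preceq2(\Gamma+I)$.*

(ii) *Let $W\succeq\hat\Gamma+I$ be any measurable function of $\mathbf V$. Without knowing the law of $(U_t)$, one can compute from $U_1,\dots,U_n$ and independent randomness a vector $Y$ such that $(\mathbf V,Y)$ is within total variation distance $\eta$ of*

$$
\big(\mathbf V,\ a+11\,m^{-1/2}W^{1/2}g\big),
$$

*where $g\sim\mathcal N(0,I)$ is independent of $\mathbf V$.*

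For independent observations one takes $q=1$, and $\eta\to0$ as soon as $N=o(n/\ln^4n)$.

## 4. An application to irregular histograms

Let $\mathcal H(N,D)$ be the set of densities with values in $[1/2,2]$ that are constant on each of at most $D$ intervals, these intervals being unions of cells. Put

$$
\psi_n=\frac{D\ln^2N}{n}\quad\text{under [GEO]},\qquad 
\psi_n=\frac Dn\Big(\frac ND\Big)^{1/(1+\theta)}\quad\text{under [AR]}.
$$

**Theorem 4.1.** *Assume* [F3], *$N\to\infty$ and $4\le D\le\sqrt N$. Take any of the four mixing classes, and let the suprema run over that class and over $f\in\mathcal H(N,D)$. There is $c>0$, and for each $\varepsilon>0$ there is $C$, such that*

$$
\liminf_n\inf_{\hat f}\sup\mathbb P(\|\hat f-f\|^2\ge c\psi_n)\ge\tfrac12,\qquad
\limsup_n\inf_{\hat f}\sup\mathbb P(\|\hat f-f\|^2\ge C\psi_n)\le\varepsilon.
$$

For independent data the rate is $D\ln N/n$. When $N$ is a power of $n$, the theorem shows that no estimator can improve the term $D\ln^2n/n$ in the risk bound behind [7, Th. 4.1]. For histograms it also shows that this order is attained, in probability, under geometrical strong mixing. Under [AR] the price of unknown knots is polynomial, whatever the value of $\theta$.

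## 5. Some considerations about unknown mixing rates

The penalties of [7] depend on the mixing coefficients. Our reduction does not need them. Take

$$
q=\big\lfloor c_*\sqrt{n/N}\,/\ln^2n\big\rfloor,\tag{5.1}
$$

with a universal $c_*$ so small that $n\exp(-c\Delta^{-1/4})\le1/n$ in Theorem 3.2. Then $\Delta\to0$, and [F3] gives $q/(n^{(1-\kappa)/2}\ln n)\to\infty$. Under [GEO] this yields $\sqrt{nN}\,b(q)\to0$. Under [AR] we eventually have $q\ge n^{1/(2+\theta)}$, so $\sqrt{nN}\,b(q)\le\sqrt{N/n^\kappa}\to0$. In both cases $\eta\to0$.

Apply Theorem 3.2 with $W=\hat\Gamma+I$ to

$$
U_t=e(X_t),\qquad e(x)=\big(\sqrt N\,\mathbf 1_{I_k}(x)\big)_{k\le N}.
$$

This procedure depends only on $n$ and $N$. Its output is asymptotically Gaussian with mean $a(f)$ and an *observed* covariance. By Lemma 6.2 below, with probability tending to one that covariance is at most $CW_\sigma/n$ for some $\sigma$, with the profile of the true mixing rate. Penalties and critical values can then be computed as in a Gaussian model with known covariance.

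The constant factor in the sample size is not optimized. Unbounded losses and non-summable mixing rates are not covered.

## 6. Proofs

### 6.1. Two known inequalities

Let $Q_Z(u)=\inf\{x\ge0:\mathbb P(|Z|>x)\le u\}$. Merlevède, Peligrad and Utev [18, Lemma 2] proved that, for variables with values in a separable Hilbert space,

$$
|\mathbb E\langle Z,Z'\rangle-\langle\mathbb EZ,\mathbb EZ'\rangle|\le C\int_0^{\alpha(\sigma(Z),\sigma(Z'))}Q_Z(u)Q_{Z'}(u)\,du,\tag{6.1}
$$

with $C$ universal. Suppose $|Z|\le r$, and take for $Z'$ the unit vector in the direction of $\mathbb E(Z|\mathcal G)-\mathbb EZ$. This gives

$$
\mathbb E\,|\mathbb E(Z|\mathcal G)-\mathbb EZ|\le Cr\,\alpha(\mathcal G,\sigma(Z)).\tag{6.2}
$$

We also use the matrix Freedman inequality [21, Th. 1.2]. If $(D_i)$ are symmetric $N\times N$ martingale differences with $\|D_i\|_{\rm op}\le r$, then

$$
\mathbb P\Big(\big\|\textstyle\sum D_i\big\|_{\rm op}\ge x,\ \big\|\sum\mathbb E(D_i^2|\mathcal G_{i-1})\big\|_{\rm op}\le v\Big)\le2N\exp\Big(-\dfrac{x^2}{2v+2rx/3}\Big).\tag{6.3}
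$$

### 6.2. Proof of Theorem 3.2

We first construct the multipliers. Truncating a nearly positive signed kernel is a familiar device in reductions between specified statistical models [3, 17]. Here it is applied to data of unknown law. The large variance that it requires is spent only with small probability, which avoids a logarithmic loss.

**Lemma 6.1.** *For $M\ge8$ there is a random pair $(\xi,\zeta)\in\mathbb R\times\{1,M\}$ with $\mathbb E\zeta\le2$ and the following property. Let $|h|\le1$ be measurable on $\mathbb R^N$, and put $H(s,\Sigma)=\mathbb Eh(s+\Sigma^{1/2}g)$. If $\Sigma-Mvv^\top$ is positive definite, then*

$$
\big|\mathbb EH(s+\xi v,\Sigma-\zeta vv^\top)-H(s,\Sigma)-\langle\nabla_sH(s,\Sigma),v\rangle\big|\le Ce^{-cM^{1/3}}.
$$

*Proof.* Let

$$
k(x)=(1+x/M)\varphi_M(x)-(1-1/M)\varphi_{M-1}(x-1),
$$

so that $\int k=1/M$. With $t=x/M>-1$, a direct computation gives

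$$
\ln\frac{(1+t)\varphi_M(x)}{\varphi_{M-1}(x-1)}=\Big[\ln(1+t)-t+\frac{t^2}2\Big]+\frac{t^2/2-t}{M-1}+\frac12\Big[\frac1{M-1}-\ln\frac M{M-1}\Big].
$$

For $|t|\le M^{-1/3}/2\le1/4$, the three terms are at least $-1/(8M)$, $-1/(2M)$ and $0$. Their sum exceeds $\ln(1-1/M)$. Hence $k\ge0$ on $|x|\le M^{2/3}/2$, and Gaussian tail bounds give $\int k_-\le Ce^{-cM^{1/3}}$.

With probability $1-1/M$, let $(\xi,\zeta)=(1,1)$. Otherwise let $\zeta=M$ and draw $\xi$ from $k_+/\int k_+$. Then $\mathbb E\zeta\le2$. The mixture $\mathbb E\,\mathcal N(\xi,M-\zeta)$ has density

$$
(1-1/M)\varphi_{M-1}(x-1)+\frac{k_+(x)}{M\int k_+},
$$

which is within $2\int k_-$ of $(1+x/M)\varphi_M(x)$ in $\mathbb L_1$.

Integrate $\chi(x)=H(s+xv,\Sigma-Mvv^\top)$ against these two functions. The mixture gives $\mathbb EH(s+\xi v,\Sigma-\zeta vv^\top)$. Since $H(s+uv,\Sigma)=\int\chi(x)\varphi_M(x-u)\,dx$ for all real $u$, the other function gives $H(s,\Sigma)+\langle\nabla_sH(s,\Sigma),v\rangle$. ∎

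We turn to the theorem. Put

$$
Z_i=\sqrt{q/K}\,(V_i-a),\qquad\delta=2\sqrt{qN/K},\qquad M=\delta^{-3/2}.
$$

Then $\mathbb EZ_i=0$, $|Z_i|\le\delta$ and $\mathbb EZ_iZ_i^\top=\Gamma/K$. Moreover $K\delta\le\sqrt{nN}$ and $16\Delta\le\delta^2\le32\Delta$.

We may assume that $\Delta$ is below any universal constant, since otherwise $\eta\ge1$ for $C$ large. Thus $N\le n$, $M\ge8$ and $M\delta^2\le1/4$. It suffices to bound all errors by $O(\eta)$.

For $K<i\le2K$, let $(\xi_i,\zeta_i)$ be independent copies of the pair of Lemma 6.1, independent of the data. For $i\le K$ put $\xi_i=\zeta_i=1$. Let $\mathcal G_i=\sigma(V_j,\xi_j,\zeta_j:j\le i)$. Adjoining variables independent of the data does not change a strong mixing coefficient, so $\alpha(\mathcal G_{i-1},\sigma(Z_i))\le\alpha_q$.

*Step 1: empirical covariances.* Let

$$
A_i=\zeta_i(\Gamma+I)^{-1/2}Z_iZ_i^\top(\Gamma+I)^{-1/2},
$$

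and let sums run over either $i\le K$ or $i>K$. We have $0\preceq A_i\preceq M\delta^2I$ and $\sum\mathbb EA_i\preceq2I$. Put $\bar A=\sum\mathbb E(A_i|\mathcal G_{i-1})$. Integrating out $\zeta_i$ and applying (6.2) in the Hilbert–Schmidt norm gives

$$
\mathbb E\big\|\bar A-\textstyle\sum\mathbb EA_i\big\|_{\rm op}\le CK\delta^2\alpha_q=O(\eta).
$$

So this norm is at most $1/4$ with probability $1-O(\eta)$, and then $\bar A\preceq3I$.

The differences $A_i-\mathbb E(A_i|\mathcal G_{i-1})$ have norm at most $M\delta^2=\delta^{1/2}$. Their predictable quadratic variation is at most $\delta^{1/2}\bar A$. By (6.3) with $x=1/4$,

$$
\big\|\textstyle\sum(A_i-\mathbb EA_i)\big\|_{\rm op}\le1/2\quad\text{with probability }1-O(\eta).\tag{6.4}
$$

*Step 2: proof of (i).* Let $\mu=\sqrt{q/K}\,(a-\hat a)=-K^{-1}\sum_{i\le K}Z_i$. By (6.1),

$$
\mathbb E\,K|\mu|^2\le\delta^2+CK\delta^2\alpha_q=O(\eta).\tag{6.5}
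$$

Now $\hat\Gamma=\sum_{i\le K}Z_iZ_i^\top-K\mu\mu^\top$. On the event (6.4) for the first half, $\sum_{i\le K}Z_iZ_i^\top+I$ lies between $\frac12(\Gamma+I)$ and $\frac32(\Gamma+I)$. If also $K|\mu|^2\le1/4$, the inequalities in (i) hold.

*Step 3: the randomization.* For $i>K$ define the observable vectors

$$
v_i=\tfrac1{11}W^{-1/2}\sqrt{q/K}\,(V_i-\hat a)=\tfrac1{11}W^{-1/2}(Z_i+\mu).
$$

They satisfy $|v_i|\le\delta$, because $W\succeq I$. For $K\le i\le2K$ put

$$
S_i=\sum_{K<j\le i}\xi_jv_j,\qquad\Sigma_i=I-\sum_{K<j\le i}\zeta_jv_jv_j^\top,\qquad E_i=\{\Sigma_i\succeq I/2\}.
$$

The events $E_i$ decrease. Draw an independent $g\sim\mathcal N(0,I)$. Let $Y'=S_{2K}+\Sigma_{2K}^{1/2}g$ on $E_{2K}$, and $Y'=0$ otherwise. The output is

$$
Y=\hat a+11\,m^{-1/2}W^{1/2}Y'.
$$

With probability $1-O(\eta)$ the following two bounds hold. By (6.4) and (i),

$$
\sum_{i>K}\zeta_iZ_iZ_i^\top\preceq3(\Gamma+I)\preceq12W.
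$$

By (6.5) and Markov's inequality, $|\mu|^2\sum_{i>K}\zeta_i\le1$. Together they give $\sum\zeta_iv_iv_i^\top\preceq\frac{2(12+1)}{121}I\preceq I/2$. Therefore $\mathbb P(E_{2K}^c)=O(\eta)$.

*Step 4: Lindeberg replacement.* Let $\bar v=W^{-1/2}\mu/11$. The affine map that sends $Y'$ to $Y$ sends $K\bar v+g$ to $a+11m^{-1/2}W^{1/2}g$. It remains to compare $(\mathbf V,Y')$ with $(\mathbf V,K\bar v+g)$.

Fix a measurable $h$ with $|h|\le1$. Define $H$ as in Lemma 6.1 from $h(\mathbf V,\cdot)$, integrating over $g$ only. For $\Sigma\succeq I/2$, differentiation of the Gaussian density gives $|\nabla_sH|\le2$ and $\|\nabla_s^2H\|_{\rm op}\le4$.

Let $T$ be the first $i$ for which $E_i$ fails, or $2K$ if there is none. For $K\le i\le T$ put

$$
\Phi_i=H\big(S_i+(2K-i)\bar v,\ \Sigma_i\big).
$$

This is well defined, since $\Sigma_{i-1}-Mv_iv_i^\top\succeq I/4$ on $E_{i-1}=\{i\le T\}$. We have

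$$
\mathbb E\Phi_K=\mathbb Eh(\mathbf V,K\bar v+g),\qquad|\mathbb E\Phi_T-\mathbb Eh(\mathbf V,Y')|\le2\,\mathbb P(E_{2K}^c).
$$

Work on $E_{i-1}$, and evaluate $H$ and $\nabla H$ at the $\mathcal G_{i-1}$-measurable point $(S_{i-1}+(2K-i)\bar v,\Sigma_{i-1})$. By Lemma 6.1, the average of $\Phi_i$ over $(\xi_i,\zeta_i)$ is

$$
H+\langle\nabla H,v_i\rangle+O(e^{-cM^{1/3}}).
$$

By Taylor's formula, $\Phi_{i-1}=H+\langle\nabla H,\bar v\rangle+O(|\mu|^2)$. Hence

$$
\mathbb E\,\mathbf 1_{E_{i-1}}(\Phi_i-\Phi_{i-1})=\tfrac1{11}\mathbb E\big\langle\mathbf 1_{E_{i-1}}W^{-1/2}\nabla H,\ Z_i\big\rangle+O\big(\mathbb E|\mu|^2+e^{-cM^{1/3}}\big).
$$

The first vector in the inner product is $\mathcal G_{i-1}$-measurable and has norm at most $2$. By (6.2), that term is $O(\delta\alpha_q)$. Summing over $i$ and using (6.5),

$$
|\mathbb E\Phi_T-\mathbb E\Phi_K|\le C\big(K\delta\alpha_q+\mathbb EK|\mu|^2+Ke^{-c\delta^{-1/2}}\big)=O(\eta).
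$$

This bound is uniform in $h$, which proves (ii). ∎

### 6.3. Proof of Theorem 3.1: the upper bound

The next lemma is a strong mixing version of the weighted variance inequality that Viennet [22] proved under absolute regularity. It combines the quantile method of [13] with the minimax argument used for Grothendieck–Pietsch factorization.

**Lemma 6.2.** *Let $f\le L$, $P\in\mathcal P^{\alpha,d}(f)$ and $U_t=e(X_t)$. For every $q$ there is a permutation $\sigma$ with $\Gamma\preceq C_1W_\sigma$, where $C_1$ depends only on $L$ and the mixing rate.*

*Proof.* Let $B\succeq0$ and $\Phi(x)=B^{1/2}e(x)$, so that $|\Phi|^2=NB_{kk}$ on $I_k$. Let $Q$ and $Q_0$ be the quantile functions of $|\Phi|$ under $f$ and under Lebesgue measure. Then $Q(u)\le Q_0(u/L)$.

For both rates, $\#\{t\in\mathbb N\cup\{0\}:b(t)>u\}\le Cw(u)$. By (6.1) and the monotonicity of $w$,

$$
\operatorname{tr}(\Gamma B)\le C\sum_{t\ge0}\int_0^{b(t)}Q^2\le C\int_0^1wQ^2\le CL\int_0^1wQ_0^2.
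$$

Put $\bar w_j=N\int_{I_j}w$, and let $\mathcal K$ be the convex hull of the permutations of the vector $\bar w$. The last integral equals $\max_{u\in\mathcal K}\sum_ku_kB_{kk}$.

Apply von Neumann's minimax theorem on $\mathcal K\times\{B\succeq0:\operatorname{tr}B=1\}$. It yields a single $u\in\mathcal K$ with $\operatorname{tr}(\Gamma B)\le CL\sum_ku_kB_{kk}$ for all $B\succeq0$. This means $\Gamma\preceq CL\operatorname{diag}(u)$.

The $j$-th largest entry of $u$ is at most

$$
\frac1j\sum_{i\le j}\bar w_i=\frac Nj\int_0^{j/N}w\le Cw(j/N).
$$

Take for $\sigma(k)$ the rank of $u_k$ in decreasing order. ∎

Apply Theorem 3.2 to $U_t=e(X_t)$ with $q$ given by (5.1). As shown in Section 5, $\eta\to0$ uniformly over the class.

Let $C_2=2(C_1+1)$. Let $\hat\sigma$ be the first permutation, in a fixed enumeration, such that $\hat\Gamma+I\preceq C_2W_{\hat\sigma}$, and put $W=C_2W_{\hat\sigma}$. By Lemma 6.2 and Theorem 3.2(i), such a permutation exists with probability at least $1-\eta$. If there is none, put $W=\hat\Gamma+I$ and take an arbitrary action.

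By Theorem 3.2(ii), up to an error $\eta$ in total variation, the law of $Y$ given $\mathbf V$ is $\mathcal N(a(f),121W/m)$. Put $c_0=1/(968C_2)$. Since $m\ge n/8$, adding Gaussian noise makes the covariance exactly $W_{\hat\sigma}/(c_0n)$.

Next fill in each cell with an independent, suitably scaled Brownian bridge. The result is the observation (2.1) with drift $f_N$, permutation $\hat\sigma$ and sample size $c_0n$. As $w\ge1$, replacing $f_N$ by $f$ changes its law by at most $\sqrt{c_0n}\,\|f-f_N\|$.

Finally, apply a rule whose maximal risk in the model indexed by $\hat\sigma$ is within $1/n$ of $G_{\hat\sigma}(c_0n)$. The risk of the whole procedure is at most

$$
\max_\sigma G_\sigma(c_0n)+1/n+2\eta+\sqrt{c_0n}\,\|f-f_N\|.
$$

By [F2], this proves the last inequality of (3.1). ∎

### 6.4. Proof of Theorem 3.1: the lower bound

**Lemma 6.3.** *For each $s>0$ there is a Markov kernel that, for every $\lambda\ge100s^2$, maps $\mathcal N(\lambda,s^2)$ to within total variation distance $3e^{-\lambda}$ of the Poisson law with mean $\lambda$.*

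*Proof.* Define a signed kernel $J$ by

$$
\sum_{j\ge0}J(j|y)z^j=\exp\big(y(z-1)-s^2(z-1)^2/2\big).
$$

It has total mass $1$. If $Y\sim\mathcal N(\lambda,s^2)$, the expected generating function is $e^{\lambda(z-1)}$, so $\mathbb EJ(\cdot|Y)$ is exactly Poisson. We use the normalized positive part of $J$. Its error in total variation is at most $\mathbb E\sum_jJ_-(j|Y)$.

The coefficient $J(j|y)$ is a positive multiple of $\mathrm{He}_j((y+s^2)/s)$, and the Hermite polynomial $\mathrm{He}_j$ is positive on $(2\sqrt j,\infty)$. Also, for $z>0$,

$$
\sum_j|J(j|y)|z^j\le\exp\big(-y-s^2/2+|y+s^2|z+s^2z^2/2\big).\tag{6.6}
$$

If $y\ge\lambda/2\ge50s^2$, then $J(j|y)\ge0$ for $j\le10y$. By (6.6) with $z=2$, the negative mass is at most $2^{-10y}e^{y+3.5s^2}\le e^{-\lambda}$.

By (6.6) with $z=1$, the event $\{Y<\lambda/2\}$ contributes at most

$$
e^{s^2}\big(\mathbb P(Y<\lambda/2)+\mathbb Ee^{-2Y}\big)\le e^{s^2}\big(e^{-\lambda^2/(8s^2)}+e^{-2\lambda+2s^2}\big)\le2e^{-\lambda}.\qquad∎
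$$

Fix $\sigma$ and relabel the cells so that $I_k$ has weight $w_k=w(k/N)$. All bounds below are uniform in $\sigma$ and $f$.

*Step 1: a holding process.* Put

$$
\rho=2L/N,\qquad k_0=\lfloor N/(4L)\rfloor,\qquad A=I_1\cup\dots\cup I_{k_0}.
$$

Then $p(A):=\int_Af\le1/4$. For $k\le k_0$ put

$$
\tau_k=c_1w_k,\qquad\lambda_k=\ln\frac{1-(k-1)\rho}{1-k\rho}\le2\rho,
$$

where $c_1\le1$ is chosen below. We use the following independent ingredients.

- For each $k\le k_0$, the intervals $[s,s+\tau_k)$ *of type $k$*, whose left ends form a Poisson process on $\mathbb R$ of intensity $\lambda_k/\tau_k$.
- For each interval of type $k$, a coin with success probability $p_k/\rho\le1/2$ and a value drawn from $f$ conditioned on $I_k$.
- A stationary background process $X^0$. It takes a new independent value, drawn from $f$ conditioned on $A^c$, at each ring of a Poisson clock of rate $r$.

At time $t$, select among the intervals covering $t$ the most recent one of smallest type. If it exists and its coin succeeds, let $X_t$ be its value. Otherwise let $X_t=X_t^0$.

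This process is stationary and piecewise constant. No interval of type at most $k$ covers $t$ with probability $\exp(-\sum_{j\le k}\lambda_j)=1-k\rho$. So each type is selected with probability $\rho$, and $\mathbb P(X_t\in I_k)=p_k$ for $k\le k_0$. The background is used with probability $1-p(A)$. Hence $X_t$ has density $f$.

*Step 2: its mixing coefficients.* Let $\pi_t$ be the probability that some interval meets both $(-\infty,0]$ and $[t,\infty)$. After deletion of all such intervals, the past and the future of the marked interval system are independent. The deletion changes their joint law, and each of the two marginals, by at most $\pi_t$. So the $\beta$-coefficient of this system is at most $3\pi_t$.

The coefficient of $X^0$ is at most $e^{-rt}$. By independence, $\beta_t\le3\pi_t+e^{-rt}$. An interval counted in $\pi_t$ covers $0$ and is longer than $t$. Therefore

$$
\pi_t\le\sum_{k:\tau_k>t}\lambda_k\le4L\operatorname{Leb}\{u:w(u)>t/c_1\}.
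$$

The right-hand side is at most $4L(c_1/t)^{1+\theta}$ under [AR], and at most $4Le^{1-t/c_1}$ under [GEO]. For $c_1$ small and $r$ large, depending only on $L$ and the rate, we get $\beta_t\le b(t)$ for all $t\ge1$. Thus the law of $X$ belongs to $\mathcal P^{\beta,c}(f)$.

*Step 3: positions within cells.* Replacing $f$ by $f_N$ changes only the positions of the values within their cells. The expected number of values in $I_k$ needed to construct the path on $[0,n]$ is at most $Cn/N$. By [F1], the squared Hellinger distance between $f$ conditioned on $I_k$ and the uniform law on $I_k$ is at most $L^2N\int_{I_k}(f-f_N)^2$.

Condition on everything except these positions, and use subadditivity of the squared Hellinger distance. The two laws of the path are then seen to be within $C\sqrt n\,\|f-f_N\|$ in total variation.

It remains to simulate the process built from $f_N$. Only two of its ingredients are unknown: the coins, and the cells of the background values.

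*Step 4: simulation.* Take the model (2.1) with $m=C_0n$. By adding and subtracting an independent Gaussian variable, split each $y_k/\sqrt N$ into two independent variables $\hat p_k,\hat p_k'$ with law $\mathcal N(p_k,2w_k/(C_0nN))$.

Let $C_3=\max(8/c_1,4r)$. Put $\Lambda_k=C_3n/w_k$ for $k\le k_0$, and $\Lambda_k=C_3n$ for $k>k_0$. We apply Lemma 6.3 to $\Lambda_k\hat p_k$ for all $k$, and to $\Lambda_k(\rho-\hat p_k')$ for $k\le k_0$.

The variances are known, and the means are at least $\Lambda_k/(LN)$. For $k>k_0$ we have $w_k\le w(1/(4L))$. Each ratio of variance to mean is therefore at most $2LC_3w(1/(4L))/C_0$. We fix $C_0$ so that this is at most $1/100$. Up to the errors of the lemma, we obtain independent Poisson counts with means $\Lambda_kp_k$ and $\Lambda_k(\rho-p_k)$.

For $k\le k_0$, read the two counts as numbers of successes and failures, and arrange them in random order. This gives independent coins with success probability $p_k/\rho$. Their number is independent of their outcomes and is Poisson with mean $\Lambda_k\rho$. The number of coins needed on $[0,n]$ is Poisson with mean

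$$
\lambda_k(n/\tau_k+1)\le\frac{4\rho n}{c_1w_k}\le\frac{\Lambda_k\rho}2,
$$

where we used that $\tau_k\le n$ for large $n$.

In the same way, the counts with $k>k_0$ give independent cell labels with probabilities $p_k/(1-p(A))$. Their number is Poisson with mean at least $3rn$. The number needed is one plus a Poisson variable with mean $rn$.

We generate the intervals and the clock, and supply the coins and labels from these lists. By Lemma 6.3 and Poisson tail bounds for a shortage, the total error is at most

$$
CN\exp\Big(-\frac{cn}{Nw(1/N)}\Big).
$$

This tends to zero. Indeed, by [F3], $n/(Nw(1/N))$ is eventually at least $\ln^5n$ under [GEO] and at least $n^{1/(1+\theta)}$ under [AR].

Thus a kernel not depending on $f$ maps the observation (2.1) to within $o(1)$ of a law in $\mathcal P^{\beta,c}(f)$, restricted to $[0,n]$. Composing it with any rule for the process gives $G_\sigma(C_0n)\le R_n^{\beta,c}+\varepsilon_n$. ∎

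### 6.5. Proof of Proposition 3.1

(a) Choose $x_n\to\infty$ so slowly that $u=x_n/\sqrt{nN}$ satisfies $Nu\to0$ and

$$
u\,n^{(1+\theta)/(2+\theta)}=x_n\sqrt{n^\kappa/N}\to0.
$$

Take the model $f^{(i)}=1-u+Nu\mathbf 1_{I_i}$, $i\le N$. An action is a set of $\lceil N/2\rceil$ cells. The loss at $f^{(i)}$ is $1$ if the set contains $I_i$, and $0$ otherwise.

In the Gaussian model, consider the cells with $\sigma(k)>N/4$, and return the $\lceil N/2\rceil$ of them with the smallest $y_k$. If $I_i$ is returned, then $y_k\ge y_i$ for at least $N/8$ of the others. For each of these cells, $y_i-y_k$ has mean $x_n/\sqrt n$ and variance at most $2w(1/4)/(cn)$. By Markov's inequality the risk tends to zero, uniformly in $i$ and $\sigma$.

For the mixing class, take a background as in Section 6.4, with uniform values. Superimpose Poisson intervals of length $\tau=c_1u^{-1/(1+\theta)}$ that cover a given time with probability $u$. Each carries a uniform value in $I_i$, and the most recent covering interval overrides the background.

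The marginal density is $f^{(i)}$. As in Step 2,

$$
\beta_t\le3u\,\mathbf 1\{t<\tau\}+e^{-rt}\le b(t)\qquad(t\ge1)
$$

for $c_1$ small and $r$ large. The expected number of intervals meeting $[0,n]$ is at most $2u(n/\tau+1)\to0$. So the observed law is within $o(1)$ of a law that does not depend on $i$. Averaging over $i$, every rule has risk at least $1/2-o(1)$.

(b) Group the cells in pairs. Let $f$ take the values $3/2$ and $1/2$ on each pair, in either order. An action is a cell, and the loss is $1$ if $f=1/2$ there. For any process, the cell containing $X_1$ has risk $1/4$.

In the Gaussian model, give the orders independent uniform priors. Given the orders, the log-likelihood ratio of each pair is Gaussian with mean and variance $O(n/N)$. Since $n\ln N/N\to0$, all these ratios tend to zero uniformly, in probability. The Bayes risk therefore tends to $1/2$. ∎

### 6.6. Proof of Theorem 4.1

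By Theorem 3.1, applied to the losses $\mathbf 1\{\|\hat f-f\|^2\ge x\}$, it suffices to treat the Gaussian models.

*Lower bound.* Take $\sigma$ to be the identity and $m=C_0n$. Put $d=\lfloor(D-1)/3\rfloor\ge D/6$. Let $R=\lfloor N^{1/4}\rfloor$ under [GEO] and $R=256$ under [AR]. On the first $2dR$ cells the weight is at least $w_*=w(2dR/N)$. In both cases $dw_*\ln R/n\ge c\psi_n$.

Divide these cells into $d$ groups of $R$ adjacent pairs. Start from the uniform density. In each group choose one pair, uniformly and independently, and add $h$ on its first cell and $-h$ on its second, where

$$
h^2=\frac{Nw_*\ln R}{16C_0n}\to0.
$$

The resulting density belongs to $\mathcal H(N,D)$ for large $n$.

Two choices within a group are at squared distance $4h^2/N$. Their Kullback–Leibler divergence is at most $(\ln R)/8$. By Fano's inequality, any rule misidentifies the pair of a given group with probability at least $3/4$, once $R\ge256$. So with probability at least $1/2$ it errs in at least half of the groups.

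Apply this to the rule that picks, in each group, the choice nearest to $\hat f$. Each error forces a squared loss of at least $h^2/N$ on that group. Hence

$$
\|\hat f-f\|^2\ge dh^2/(2N)\ge c\psi_n
$$

with probability at least $1/2$.

*Upper bound.* Fix $\sigma$ and $m=c_0n$, and let $z=y-a(f)$. The least squares estimator over $\mathcal H(N,D)$ satisfies

$$
\|\hat f-f\|\le2\max_S|\Pi_Sz|.
$$

Here $S$ ranges over the spaces of vectors that are constant on the pieces of a partition into at most $2D$ intervals, and $\Pi_S$ is the orthogonal projection.

For a centered Gaussian vector $z'$ with covariance at most $vI$, and $J$ subspaces of dimension at most $2D$, Gaussian concentration gives

$$
\mathbb E\max_S|\Pi_Sz'|\le\sqrt v\,\big(\sqrt{2D}+\sqrt{2\ln J}\big).\tag{6.7}
$$

Under [GEO], take $v=(1+\ln N)/(c_0n)$ and $J\le N^{2D}$. This gives $\mathbb E\|\hat f-f\|\le C\sqrt{\psi_n}$.

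Under [AR], write $z=\sum_{j\ge0}z^{(j)}$. The term $z^{(0)}$ keeps the coordinates with $\sigma(k)\le D$, and $z^{(j)}$ keeps those with $2^{j-1}D<\sigma(k)\le2^jD$. First,

$$
\mathbb E|z^{(0)}|^2=\frac1{c_0n}\sum_{k\le D}w(k/N)\le C\psi_n.
$$

For $j\ge1$, $|\Pi_Sz^{(j)}|$ is at most the norm of the projection of $z^{(j)}$ on the restriction of $S$ to the coordinates kept. There are at most $(e2^j)^{2D}$ such restrictions. By (6.7),

$$
\mathbb E\max_S|\Pi_Sz^{(j)}|\le C\sqrt{j\,2^{-j/(1+\theta)}\psi_n}.
$$

Summing over $j$ gives $\mathbb E\|\hat f-f\|\le C\sqrt{\psi_n}$ again. Markov's inequality completes the proof. ∎
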